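\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath, amsfonts, amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\epsilon}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A Linear-Quadratic Mean Field Game with Delay:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear-quadratic game of inter-bank lending with delay, and compare the quadratic solution $V^i$ of its $N$-player Nash system with the quadratic solution $U$ of its master equation. Both can be written with the resolvent of one nonnegative operator. An elementary inequality then gives $(1-\frac1N)^2\,U\le V^i\le\frac{N}{N+1}\,U$ for all $N\ge2$, where $U$ is evaluated at the state of player $i$ and the empirical measure of the others. This yields a short deterministic proof of the $C/N$ estimate of Fouque and Zhang, with $C$ explicit in terms of the empirical variance of the states. It also shows that $C$ cannot be independent of the states.
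\end{abstract}

\section{Introduction}\label{sec:intro}

In the systemic risk model of \citep{CFS}, $N$ banks borrow from or lend to a central bank so as to keep their reserves near the average. In the version introduced in \citep{CFMS}, every loan is paid back after a fixed delay. The state of a bank then includes its recent controls, and a closed-loop Nash equilibrium is obtained from a quadratic solution $(V^i)$ of a system of Hamilton-Jacobi-Bellman equations in infinite dimension. Fouque and Zhang \citep{FZ} found the master equation of the limiting mean field game, together with a quadratic solution $U$. Their main result \citep[Theorem 5.2]{FZ} is the estimate
\begin{equation}\label{FZ}
\frac1N\sum_{i=1}^N\big|V^i(t,z)-U(t,z^i,\nu^i)\big|\le\frac CN,
\qquad\text{where }\nu^i=\frac1{N-1}\sum_{j\ne i}\delta_{z^j}.
\end{equation}
Their argument, the only one we know for this model, adapts the method of \citep{CDLL}. It treats the projections of $U$ as approximate solutions of the Nash system, applies It\^o's formula along the equilibrium, and closes a coupled estimate on the errors and their gradients.

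Here we obtain \eqref{FZ} from a formula. The coefficients of $V^i$ and of $U$ solve the same Riccati system, with a parameter $\theta$ equal to $1-N^{-2}$ for $V^i$ and to $1$ for $U$. We solve this system in terms of $(I+\theta K_t)^{-1}$, where the operator $K_t\ge0$ does not depend on $N$. The estimate then comes down to
\begin{equation}\label{scalar}
\frac1{1+x}\le\frac1{1+\theta x}\le\frac1\theta\cdot\frac1{1+x},
\qquad x\ge0,\quad 0<\theta\le1.
\end{equation}
No stochastic calculus, approximate solution or gradient estimate is needed. The resulting bound is two-sided and holds for each player separately. The formula also proves that the Riccati system is solvable, a fact which \citep{FZ} takes from \citep{VK}.

Two points in the statement \eqref{FZ} must be made precise. First, $V^i$ and $U$ always denote the quadratic solutions used in \citep{FZ}. We prove their existence, and their uniqueness among solutions of that form; we make no claim about solutions of any other form. Second, \citep{FZ} does not specify what $C$ depends on. With $C$ independent of $z$, the estimate is false for every $t<T$. We prove it with $C$ depending only on the parameters of the model and on a bound for the empirical variance of $z^1,\dots,z^N$. We also determine the best $C$ at each point up to a factor $3$.

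Several ingredients come from earlier work. The factor $1-N^{-2}$ appears in \citep{CFS} and \citep{CFMS}, and it is remarked in \citep[Section 6]{FZ} that the two Riccati systems agree in the limit. Solving a Riccati equation by differentiating a resolvent is a classical idea, due to Bellman \citep{Bellman} and Krein \citep{Krein}; see also \citep{Kailath}. The form in which we use it is close to that of Abi Jaber \citep[Section 2.4]{AJ}. Abi Jaber, Neuman and Vo{\ss} \citep{ANV} use resolvents to compute open-loop equilibria, and to prove their convergence, for a class of games that includes the present one. For direct estimates on the Riccati equations of closed-loop games without delay, see \citep{Redaelli}. What we add is the resolvent formula for the closed-loop system with delay, and the two-sided comparison that it gives.

Section \ref{sec:game} recalls the game and the functions to be compared. The Riccati system is solved in Section \ref{sec:explicit}, and the estimate is proved in Section \ref{sec:convergence}. Section \ref{sec:conclusion} comments on the scope of the argument. The known computation that leads to the Riccati system is redone in Appendix \ref{app}, so that no result of \citep{CFMS} or \citep{FZ} is assumed.

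\section{The differential game and its master equation}\label{sec:game}

\subsection{The model}

Fix $T,\sigma,\e>0$, $c\ge0$, a delay $\tau\in[0,T]$, and an integer $N\ge2$. Given independent Brownian motions $W^1,\dots,W^N$, the log-reserve of bank $i$ follows
\[
dX^i_t=(\alpha^i_t-\alpha^i_{t-\tau})\,dt+\sigma\,dW^i_t,
\]
and the bank selects its borrowing rate $\alpha^i$ to minimize
\[
\E\left[\int_0^T\Big(\frac12(\alpha^i_t)^2+\frac\e2(\bar X_t-X^i_t)^2\Big)dt+\frac c2(\bar X_T-X^i_T)^2\right].
\]
A bar always denotes the average over the $N$ banks. Let $\HH=L^2([-\tau,0];\R)$. The lifted state of bank $i$ at time $t$ is $z^i=(z^i_0,z^i_1)\in\R\times\HH$, where $z^i_0=X^i_t$ and $z^i_1(s)=-\alpha^i_{t-\tau-s}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\R\times\HH$.

\subsection{The Nash system and the master equation}

For $p=(p_0,p_1)$ with $p_0=p_1(0)$, put
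\[
A^*p=\Big(0,\frac{dp_1}{ds}\Big),\qquad B^*p=p_0-p_1(-\tau).
\]
(If $\tau=0$, the control has no effect and $A^*$ and $B^*$ are zero.) The Nash system \citep[(2.11)]{FZ} is
\begin{multline}\label{nash}
\partial_tV^i+\sum_{k=1}^N\Big[\frac{\sigma^2}2\partial_{z_0^kz_0^k}V^i+\langle z^k,A^*\partial_{z^k}V^i\rangle\Big]
-\sum_{k\ne i}(B^*\partial_{z^k}V^k)(B^*\partial_{z^k}V^i)\\
-\frac12(B^*\partial_{z^i}V^i)^2+\frac\e2(\bar z_0-z^i_0)^2=0,
\end{multline}
with $V^i(T,z)=\frac c2(\bar z_0-z^i_0)^2$.

Now let $z\in\R\times\HH$ be the state of one bank, and let $\nu$ be a probability measure on $\R\times\HH$ with finite first moment and mean $m=(m_0,m_1)$. For a function $U(t,z,\nu)$, let $D_\nu U(w)\in\R\times\HH$ be the gradient in $w$ of the linear derivative $\frac{\delta U}{\delta\nu}(t,z,\nu,w)$. We need it only when $U$ depends on $\nu$ through $m$, and then $D_\nu U(w)=\partial_mU$. In this notation the master equation \citep[(4.6)]{FZ} is
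\begin{multline}\label{master}
\partial_tU+\frac{\sigma^2}2\partial_{z_0z_0}U+\langle z,A^*\partial_zU\rangle-\frac12(B^*\partial_zU)^2+\frac\e2(m_0-z_0)^2\\
+\int\Big[\frac{\sigma^2}2\partial_{w_0}\big(D_\nu U(w)\big)_0+\langle w,A^*D_\nu U(w)\rangle\Big]\,\nu(dw)\\
-\int\big(B^*\partial_zU(t,w,\nu)\big)\big(B^*D_\nu U(w)\big)\,\nu(dw)=0,
\end{multline}
with $U(T,z,\nu)=\frac c2(m_0-z_0)^2$.

\subsection{The quadratic solutions}

For $0<\theta\le1$, consider the following Riccati system, where $t\in[0,T]$ and $s,r\in[-\tau,0]$:
\begin{equation}\label{riccati}
\begin{aligned}
\partial_tE_0(t)&=2\theta L_0(t)^2-\frac\e2,\\
(\partial_t-\partial_s)E_1(t,s)&=2\theta L_0(t)L_1(t,s),\\
(\partial_t-\partial_s-\partial_r)E_2(t,s,r)&=2\theta L_1(t,s)L_1(t,r).
\end{aligned}
\end{equation}
Here $L_0(t)=E_0(t)+E_1(t,0)$ and $L_1(t,s)=E_1(t,s)+E_2(t,s,0)$. The boundary conditions are
\begin{equation}\label{boundary}
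\begin{gathered}
E_1(t,-\tau)=-E_0(t),\qquad E_2(t,s,-\tau)=-E_1(t,s),\qquad E_2(t,s,r)=E_2(t,r,s),\\
E_0(T)=\frac c2,\qquad E_1(T,s)=E_2(T,s,r)=0\quad\text{for }s,r>-\tau.
\end{gathered}
\end{equation}
When $c>0$, these conditions force $E_1$ to be discontinuous at $(T,-\tau)$. The equations are therefore read along characteristics.

\begin{Definition}\label{def}
A solution of \eqref{riccati}--\eqref{boundary} is a triple of bounded Borel functions which satisfies \eqref{boundary}, and satisfies each equation of \eqref{riccati} in integrated form along each of its characteristics, the segments on which $t+s$ and $t+r$ are constant.
\end{Definition}

Proposition \ref{prop:formula} below shows that there is exactly one solution $(E^\theta_0,E^\theta_1,E^\theta_2)$. It defines a quadratic form in $y\in\R\times\HH$,
\begin{multline}\label{Q}
Q^\theta(t,y)=E^\theta_0(t)y_0^2-2y_0\int_{-\tau}^0E^\theta_1(t,-\tau-s)y_1(s)\,ds\\
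+\int_{-\tau}^0\int_{-\tau}^0E^\theta_2(t,-\tau-s,-\tau-r)y_1(s)y_1(r)\,ds\,dr.
\end{multline}
The quadratic solutions of \eqref{nash} and \eqref{master} are
\begin{align}
V^i(t,z)&=Q^\theta(t,\bar z-z^i)+\Big(1-\frac1N\Big)\sigma^2\int_t^TE^\theta_0(u)\,du,
\qquad\theta=1-\frac1{N^2},\label{V}\\
U(t,z,\nu)&=Q^1(t,m-z)+\sigma^2\int_t^TE^1_0(u)\,du.\label{U}
\end{align}
These are the functions (2.12) and (4.9) of \citep{FZ}, with the term called $E_3$ there written as an integral. We check in Appendix \ref{app} that substituting them into \eqref{nash} and \eqref{master} gives exactly \eqref{riccati}. They are thus solutions in the mild sense, meaning that the equations for their coefficients hold in integrated form (compare \citep{GR}).

\section{Explicit solution of the Riccati system}\label{sec:explicit}

We combine the running and terminal weights into one measure on $[0,T]$,
\[
\rho(du)=\frac\e2\,du+\frac c2\,\delta_T(du),
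\]
and write $(\cdot,\cdot)$ for the inner product of $L^2(\rho)$. For $a\ge0$, let $e_a\in L^2(\rho)$ be the indicator function of $[a,T]$, with $e_a=0$ if $a>T$. A unit loan taken at time $u$ changes the path of the reserve by
\[
b_u=e_u-e_{u+\tau}.
\]
For $t\in[0,T]$, define operators on $L^2(\rho)$ by
\begin{equation}\label{K}
K_tf=2\int_t^T(b_u,f)\,b_u\,du,\qquad R^\theta_t=(I+\theta K_t)^{-1}.
\end{equation}
The operator $K_t$ is bounded, self-adjoint and nonnegative. Hence $R^\theta_t$ exists, is self-adjoint and positive definite, and satisfies $R^\theta_t\le I$.

\begin{prop}\label{prop:formula}
For $0<\theta\le1$, the system \eqref{riccati}--\eqref{boundary} has exactly one solution in the sense of Definition \ref{def}. With $a=t+\tau+s$ and $a'=t+\tau+r$, it is
\begin{equation}\label{formula}
E^\theta_0(t)=(e_t,R^\theta_te_t),\qquad
E^\theta_1(t,s)=-(e_t,R^\theta_te_a),\qquad
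E^\theta_2(t,s,r)=(e_a,R^\theta_te_{a'}).
\end{equation}
\end{prop}

\begin{proof}
We drop the superscript $\theta$.

\emph{Existence.} The map $u\mapsto b_u\in L^2(\rho)$ is bounded, and continuous on $[0,T]$ except possibly at $T-\tau$. So $K_t$ and $R_t$ are Lipschitz in $t$ for the operator norm, and differentiable for $t\ne T-\tau$. The rule $\dot R_t=-\theta R_t\dot K_tR_t$ gives, for fixed $f,g\in L^2(\rho)$,
\begin{equation}\label{derivative}
\frac d{dt}(f,R_tg)=2\theta\,(f,R_tb_t)\,(g,R_tb_t).
\end{equation}

The functions \eqref{formula} are bounded and Borel. They satisfy the first line of \eqref{boundary} because $R_t$ is self-adjoint and $a=t$ when $s=-\tau$. They satisfy the second line because $R_T=I$, $(e_T,e_T)=c/2$, and $e_a=0$ for $a>T$.

Let $h=e_0-e_t$, the indicator of $[0,t)$. It is orthogonal to $e_u$ for all $u\ge t$. Hence $K_th=0$ and $R_th=h$, which gives $(h,R_te_u)=0$ for $u\ge t$ and $(h,R_th)=\e t/2$. We can therefore rewrite \eqref{formula} as
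\begin{equation}\label{fixed}
E_0(t)=(e_0,R_te_0)-\frac{\e t}2,\qquad E_1(t,s)=-(e_0,R_te_a),\qquad E_2(t,s,r)=(e_a,R_te_{a'}).
\end{equation}
Since $b_t=e_t-e_{t+\tau}$, we also get from \eqref{formula} that
\[
L_0(t)=(e_t,R_tb_t)=(e_0,R_tb_t),\qquad L_1(t,s)=-(e_a,R_tb_t).
\]
Along a characteristic, $a$ and $a'$ are constant. The three functions in \eqref{fixed} are then Lipschitz in $t$, and by \eqref{derivative} their derivatives are the three right-hand sides of \eqref{riccati}.

\emph{Uniqueness.} Given two solutions $E$ and $\tilde E$, let $d_j(t)$ be the supremum of $|E_j-\tilde E_j|$ over all points with time in $[t,T]$. The function $d=\max_jd_j$ is bounded and nonincreasing. As both solutions are bounded, their right-hand sides in \eqref{riccati} differ at time $u$ by at most $\Lambda d(u)$, for some constant $\Lambda$. Integrate forward along a characteristic until the time reaches $T$ or one of $s,r$ reaches $-\tau$, and apply \eqref{boundary} at the endpoint. This gives
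\[
d_0(t)\le\Lambda\int_t^Td(u)\,du,\qquad d_j(t)\le d_{j-1}(t)+\Lambda\int_t^Td(u)\,du\quad(j=1,2).
\]
Thus $d(t)\le3\Lambda\int_t^Td(u)\,du$, and $d=0$ by Gronwall's inequality.
\end{proof}

Inserting \eqref{formula} into \eqref{Q}, we find
\begin{equation}\label{Qformula}
Q^\theta(t,y)=(F_ty,R^\theta_tF_ty),\qquad\text{where }F_ty=y_0e_t+\int_{-\tau}^0y_1(s)\,e_{t-s}\,ds.
\end{equation}
The function $F_ty$ does not depend on $\theta$. It is the path of a reserve started from the state $y$ at time $t$, when there is no noise and no new loan.

\section{Convergence to the master equation}\label{sec:convergence}

\begin{Theorem}\label{thm}
Let $N\ge2$, and let $V^i$ and $U$ be the quadratic solutions \eqref{V} and \eqref{U} of the Nash system and the master equation. For $t\in[0,T]$ and $z\in(\R\times\HH)^N$, set $\nu^i=\frac1{N-1}\sum_{j\ne i}\delta_{z^j}$ and $U^i=U(t,z^i,\nu^i)$. Then, for every $i$,
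\begin{equation}\label{sandwich}
0\le\Big(1-\frac1N\Big)^2U^i\le V^i(t,z)\le\frac N{N+1}\,U^i.
\end{equation}
In particular, if $\frac1N\sum_{i=1}^N\|z^i-\bar z\|^2\le M$, then
\begin{equation}\label{rate}
\frac1N\sum_{i=1}^N\big|V^i(t,z)-U(t,z^i,\nu^i)\big|\le\frac CN,
\qquad C=(c+\e T)\big(4(1+\tau)M+\sigma^2T\big).
\end{equation}
\end{Theorem}

\begin{proof}
Put $\lambda=1-\frac1N$ and $\theta=1-\frac1{N^2}$. Since $K_t\ge0$, the spectral theorem and \eqref{scalar} give $0\le R^1_t\le R^\theta_t\le\theta^{-1}R^1_t$ for all $t$. By \eqref{formula} and \eqref{Qformula},
\begin{equation}\label{compare}
0\le Q^1\le Q^\theta\le\theta^{-1}Q^1,\qquad 0\le E^1_0\le E^\theta_0\le\theta^{-1}E^1_0.
\end{equation}
Let $m^i$ be the mean of $\nu^i$, and let $y=m^i-z^i$. Then $\bar z-z^i=\lambda y$, so that
\[
V^i(t,z)=\lambda^2Q^\theta(t,y)+\lambda\sigma^2\int_t^TE^\theta_0(u)\,du,
\qquad
U^i=Q^1(t,y)+\sigma^2\int_t^TE^1_0(u)\,du.
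\]
From \eqref{compare} and $\lambda^2\le\lambda$ we obtain $0\le\lambda^2U^i\le V^i\le(\lambda/\theta)U^i$. As $\lambda/\theta=N/(N+1)$, this is \eqref{sandwich}. Since $1-\lambda^2\le2/N$, it follows that
\begin{equation}\label{twosided}
\frac{U^i}{N+1}\le U^i-V^i(t,z)\le\frac{2U^i}N.
\end{equation}

It remains to bound $U^i$. Let $\kappa=(c+\e T)/2$ be the mass of $\rho$. Because $R^1_t\le I$ and $(e_a,e_a)\le\kappa$ for all $a$, we have $E^1_0\le\kappa$ and
\[
Q^1(t,y)\le(F_ty,F_ty)\le\kappa\Big(|y_0|+\int_{-\tau}^0|y_1(s)|\,ds\Big)^2\le\kappa(1+\tau)\|y\|^2.
\]
Moreover $\|y\|\le2\|z^i-\bar z\|$, since $\lambda\ge\frac12$. Hence $U^i\le\kappa\big(4(1+\tau)\|z^i-\bar z\|^2+\sigma^2T\big)$, and averaging \eqref{twosided} over $i$ gives \eqref{rate}.
\end{proof}

\begin{Remark}[The constant must depend on the states]
Let $\bar U=\frac1N\sum_iU^i$. By \eqref{twosided}, the smallest $C$ for which \eqref{FZ} holds at a given $(N,t,z)$ lies between $\frac23\bar U$ and $2\bar U$. So whenever \eqref{FZ} is true on a set of triples $(N,t,z)$ with a constant $C$, our upper bound gives it on that set with the constant $3C$.

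For $t<T$ we have $e_t\ne0$ in $L^2(\rho)$, and so $E^1_0(t)>0$. This has two consequences. First, $\bar U\ge\sigma^2\int_t^TE^1_0(u)\,du>0$, so the order $1/N$ cannot be improved. Second, if $z^1=(x,0)$ and $z^j=0$ for $j\ne1$, then $U(t,z^1,\nu^1)\ge E^1_0(t)x^2$. Letting $x\to\infty$ shows that no constant works for all $z$, even when $N$ is fixed.
\end{Remark}

\begin{Remark}[Random states]
In \citep{FZ} the states are sampled from a law $\nu_0$. If each $z^i$ has law $\nu_0$ and $M_0=\int\|w\|^2\nu_0(dw)<\infty$, then the empirical variance has expectation at most $M_0$. Since $C$ is affine in $M$, the bound \eqref{rate} holds in expectation with $M=M_0$.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

In the quadratic solution of this game, the number of players enters through two scalars. The factor $1-N^{-1}$ appears because a bank is part of the average that it tracks. The factor $1-N^{-2}$ multiplies the operator $K_t$, and by \eqref{compare} it changes the quadratic form only by a relative amount of order $N^{-2}$. The error of order $N^{-1}$ is therefore due to the first factor.

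The delay affects $K_t$ and $F_t$, but the comparison uses only that $K_t\ge0$. This is why the constants in \eqref{sandwich} do not depend on $T$, $\tau$, $\sigma$, $\e$ or $c$. On the other hand, the argument relies on the linear-quadratic structure, and it does not replace the method of \citep{CDLL} for general games.

\appendix

\section{Verification of the ansatz}\label{app}

Let $Q$ be a form as in \eqref{Q}, with coefficients $E_0,E_1,E_2$ satisfying \eqref{boundary}. Its gradient $p(y)=\partial_yQ(t,y)$ is linear in $y$, with components
\begin{align*}
p_0&=2E_0(t)y_0-2\int_{-\tau}^0E_1(t,-\tau-r)y_1(r)\,dr,\\
p_1(s)&=-2E_1(t,-\tau-s)y_0+2\int_{-\tau}^0E_2(t,-\tau-s,-\tau-r)y_1(r)\,dr.
\end{align*}
The conditions \eqref{boundary} give $p_0=p_1(0)$ and $Q(T,y)=\frac c2y_0^2$. In particular, \eqref{V} and \eqref{U} have the required terminal values. Also,
\[
B^*p(y)=2L_0(t)y_0-2\int_{-\tau}^0L_1(t,-\tau-r)y_1(r)\,dr.
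\]
Put $\D Q=\partial_tQ+\langle y,A^*p(y)\rangle$. For smooth coefficients, differentiating $p_1$ and using the symmetry of $E_2$ shows that $\D Q$ is the form \eqref{Q} whose coefficients are the left-hand sides of \eqref{riccati}. In general $\D Q$ is read in this way, with the derivatives taken along characteristics. This is the mild sense of Section \ref{sec:game}; we will see that $\partial_tQ$ and $A^*$ enter \eqref{nash} and \eqref{master} only through $\D Q$. The system \eqref{riccati} now states, coefficient by coefficient, that
\begin{equation}\label{reduced}
\D Q(t,y)-\frac\theta2\big(B^*p(y)\big)^2+\frac\e2y_0^2=0.
\end{equation}

\emph{The Nash system.} Take $V^i$ as in \eqref{V}, and put $\lambda=1-\frac1N$, $y^k=\bar z-z^k$ and $\beta^k=B^*p(y^k)$. Then $\sum_k\beta^k=0$ and $\partial_{z^k}V^i=(\frac1N-\delta_{ik})p(y^i)$. As $\sum_k(\frac1N-\delta_{ik})^2=\lambda$, the second order terms of \eqref{nash} add up to $\lambda\sigma^2E_0$, which cancels the time derivative of the integral in \eqref{V}. The terms containing $A^*$ add up to $\langle y^i,A^*p(y^i)\rangle$. The terms containing $B^*$ add up to
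\[
\frac\lambda N\,\beta^i\sum_{k\ne i}\beta^k-\frac{\lambda^2}2(\beta^i)^2
=-\Big(\frac\lambda N+\frac{\lambda^2}2\Big)(\beta^i)^2
=-\frac12\Big(1-\frac1{N^2}\Big)(\beta^i)^2.
\]
So \eqref{nash} is \eqref{reduced} at $y=y^i$, with $\theta=1-N^{-2}$.

\emph{The master equation.} Take $U$ as in \eqref{U}, and put $y=m-z$. Then $D_\nu U(w)=p(y)=-\partial_zU$. This does not depend on $w$, so the term with $\partial_{w_0}$ in \eqref{master} vanishes. The last integral in \eqref{master} also vanishes, because $\int B^*p(m-w)\,\nu(dw)=0$. The term $\frac{\sigma^2}2\partial_{z_0z_0}U=\sigma^2E_0$ cancels the time derivative of the integral in \eqref{U}, and the terms containing $A^*$ add up to $\langle y,A^*p(y)\rangle$. So \eqref{master} is \eqref{reduced} with $\theta=1$.

\begin{thebibliography}{10}

\bibitem{AJ}
Eduardo Abi~Jaber.
\newblock The Laplace transform of the integrated Volterra Wishart process.
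\newblock {\em ArXiv: 1911.07719}, 2019.

\bibitem{ANV}
Eduardo Abi~Jaber, Eyal Neuman, and Moritz Vo{\ss}.
\newblock Equilibrium in functional stochastic games with mean-field interaction.
\newblock {\em ArXiv: 2306.05433}, 2023.

\bibitem{Bellman}
Richard Bellman.
\newblock Functional equations in the theory of dynamic programming. VII. A partial differential equation for the Fredholm resolvent.
\newblock {\em Proceedings of the American Mathematical Society}, 8:435--440, 1957.

\bibitem{CDLL}
Pierre Cardaliaguet, Fran\c{c}ois Delarue, Jean-Michel Lasry, and Pierre-Louis Lions.
\newblock The master equation and the convergence problem in mean field games.
\newblock {\em ArXiv: 1509.02505}, 2015.

\bibitem{CFMS}
Ren\'e Carmona, Jean-Pierre Fouque, Seyyed~Mostafa Mousavi, and Li-Hsien Sun.
\newblock Systemic risk and stochastic games with delay.
\newblock {\em Journal of Optimization Theory and Applications}, 179:366--399, 2018.

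\bibitem{CFS}
Ren\'e Carmona, Jean-Pierre Fouque, and Li-Hsien Sun.
\newblock Mean field games and systemic risk.
\newblock {\em Communications in Mathematical Sciences}, 13(4):911--933, 2015.

\bibitem{FZ}
Jean-Pierre Fouque and Zhaoyu Zhang.
\newblock Mean field game with delay: a toy model.
\newblock {\em Risks}, 6(3), 2018. Numbering follows {\em ArXiv: 1807.04795}.

\bibitem{GR}
Daria Ghilli and Michele Ricciardi.
\newblock Linear quadratic mean field games and master equations in Hilbert spaces with common noise.
\newblock {\em ArXiv: 2504.00637}, version of September 2026.

\bibitem{Kailath}
Thomas Kailath.
\newblock Fredholm resolvents, Wiener-Hopf equations, and Riccati differential equations.
\newblock {\em IEEE Transactions on Information Theory}, 15:665--672, 1969.

\bibitem{Krein}
Mark~G. Krein.
\newblock On a new method of solution of linear integral equations of first and second kinds.
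\newblock {\em Doklady Akademii Nauk SSSR}, 100:413--416, 1955.

\bibitem{Redaelli}
Davide~Francesco Redaelli.
\newblock Long-time and large-population limits of displacement monotone linear-quadratic Nash systems.
\newblock {\em ArXiv: 2609.31091}, 2026.

\bibitem{VK}
Richard~B. Vinter and Raymond~H. Kwong.
\newblock The infinite time quadratic control problem for linear systems with state and control delays: an evolution equation approach.
\newblock {\em SIAM Journal on Control and Optimization}, 19(1):139--153, 1981.

\end{thebibliography}

\end{document}
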